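# Discovering Interleaved Injective Episodes: A Quasi-Polynomial Algorithm and Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—An Episode Generating HMM describes an event stream in which one serial episode repeats against a background of noise. We study streams in which up to $K$ episodes and an iid noise source are interleaved by a memoryless switch. The episodes are injective (none repeats an event type), are distinct up to rotation, have at most $N$ nodes, and each supplies at least a fraction $\varepsilon$ of the events. They may share event types in any manner, and their lengths, their rates, and the noise distribution are unknown. Let $M$ be the number of event types and let $R=\min\{N,\lfloor\log_2 2K\rfloor\}$. We give an algorithm that, with high probability, recovers every episode up to rotation using $(M/\varepsilon)^{O(R)}$ events and time, although the underlying HMM can have $N^K$ states. We also prove that, in the worst case, any method needs $(1/\varepsilon)^{\Omega(R)}$ events to find even one of the episodes. Thus, when $M$ and $1/\varepsilon$ are polynomial in $K$ and $N\ge\log_2K$, the required stream length is $K^{\Theta(\log K)}$.

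**Index Terms**—Temporal data mining, serial episodes, Hidden Markov Models, interleaving, sample complexity.

## 1 Introduction

Frequent episode discovery [1] looks for short ordered patterns that recur in a long stream of events. Laxman, Sastry, and Unnikrishnan [2] gave it a statistical basis. They associated each serial episode with an Episode Generating HMM (EGH) and showed that, below a noise threshold, nonoverlapping frequency orders episodes of equal length by the likelihood of their best state paths.

An EGH accounts for one episode, whereas a typical stream contains many. The synthetic data of [2] already imitate an interleaving of several EGHs with noise, and that paper proposes the estimation of such multi-episode models as a use for its theory. This raises a basic question. Can the episodes be recovered from their interleaving, and how long must the stream be?

Several later models combine episodes. In the mixtures of [3], each window of data comes from a single EGH. Dynamic Bayesian networks are built from episode counts in [4], and an HMM for an interleaved pair of episodes is used in [5] to justify a compression-based method. These works do not give recovery bounds for many interleaved episodes.

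The closest guarantees come from the deinterleaving of Markov sources. Batu, Guha, and Kannan [6] treat chains with disjoint state sets and, under an additional condition, two chains with overlapping states. Seroussi, Szpankowski, and Weinberger [7] prove consistency for finite-memory sources on disjoint alphabets. Likelihood-based methods for interleaved HMMs appear in [8], [9]. Spectral algorithms for general HMMs [10] require rank conditions, and their cost grows with the number of hidden states, which here is exponential in the number of episodes.

We answer the question for injective episodes under a memoryless switch, with no assumption on how the episodes overlap. They may be nested, may be permutations of one another, or may differ in one event type. With the notation of the abstract, $(M/\varepsilon)^{O(R)}$ events and operations suffice (Theorem 3), and $(1/\varepsilon)^{\Omega(R)}$ events are necessary (Theorem 4). When $M$ is polynomial in $1/\varepsilon$, the bounds agree up to the constant in the exponent. The exponent grows with the episode length until that length reaches about $\log K$, and then it stops growing.

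The algorithm rests on statistics that add up over the interleaved sources. We compute them exactly and find that each one tests whether several adjacent pairs of event types belong to the same episode, however far apart the pairs lie within it. Logarithmically many pairs at a time are enough to separate $K$ episodes.

Section 2 defines the model. Section 3 derives the statistics and estimates them, and Section 4 recovers the episodes. Section 5 proves the lower bound. Section 6 gives some consequences, and Section 7 concludes.

## 2 Interleaved Episodes in Event Streams

Let $\Sigma$ be an ordered set of $M$ event types. A serial episode $\alpha=(a_1\to\cdots\to a_L)$ is *injective* if the $a_i$ are distinct. This restriction is common (see [5]), and the example patterns planted in [2] satisfy it. All episodes below are injective and have at least two nodes.

A source repeats its episode cyclically, and a stationary stream cannot reveal where a cycle starts. We therefore identify an episode with its rotations. We write $a^+$ for the cyclic successor of $a$ in the episode under discussion.

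**Definition 1.** *An **interleaved EGH** consists of distinct episodes $\alpha_1,\dots,\alpha_k$, shares $\lambda_j>0$, and noise weights $\nu_a\ge0$, with $\sum_j\lambda_j+\sum_a\nu_a=1$. Each episode has a pointer to one of its nodes. Initially the pointers are independent and uniform. At each time, an independent choice is made:*

- *with probability $\lambda_j$, the event type under pointer $j$ is emitted and that pointer advances cyclically;*
- *with probability $\nu_a$, the event type $a$ is emitted and no pointer moves.*

*Only the emitted sequence $X_1,\dots,X_T$ is observed.*

With one episode and uniform noise, this is the EGH of [2] in its stationary regime.

We write $S_j$ for the set of event types of $\alpha_j$, and $N_j=|S_j|$. Let $\mathcal C(M,N,K,\varepsilon)$ be the class of interleaved EGHs with $1\le k\le K$, all $N_j\le N$, and all $\lambda_j\ge\varepsilon$. Throughout, $2\le N\le M$, $\varepsilon\le1/2$, and $K\le1/\varepsilon$. We put

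$$\Gamma=M/\varepsilon\ge4,\qquad R=\min\{N,\lfloor\log_2 2K\rfloor\}.$$

All implied constants are absolute.

Ranking by frequency does not recover the episodes, even from unlimited data. Take the ten episodes $(a\to b_i)$ and $(c\to b_i')$, $1\le i\le5$, with shares $1/10$ and no noise. Each has asymptotic frequency at most $T/20$. But $a$ is immediately followed by $c$ about $T/16$ times, so the spurious episode $(a\to c)$ outranks all ten.

We now write the model in matrix form. The hidden state is the vector of pointers, an element of $G=\prod_j\mathbb Z_{N_j}$. Its stationary distribution $\pi$ is uniform. Index the positions of pointer $j$ by $S_j$. For $a\in S_j$, let $J_a^{(j)}$ be the matrix with a single 1, in position $(a,a^+)$. For $a\notin S_j$, let it be zero. With $J_a^{(j)}$ acting on the $j$th tensor factor of $\mathbb C^G$, put

$$P_a=\nu_aI+\sum_j\lambda_jJ_a^{(j)},\qquad P=\sum_aP_a. \tag{1}$$

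The word $u_1\cdots u_t$ then has probability $\pi P_{u_1}\cdots P_{u_t}\mathbf 1$.

Matrix norms are Euclidean operator norms. Since $P$ is doubly stochastic and $0\le P_a\le P$ entrywise, we have $\|P_a\|\le1$.

**Lemma 1.** *Suppose that a random walk on $G$ stays in place with probability at least $1/2$ and, for each $j$, advances coordinate $j$ alone with probability at least $p>0$. Its transition matrix is normal, the eigenvalue 1 is simple, and all other eigenvalues have modulus at most $1-4p/\max_jN_j^2$.*

**Proof.** The characters of $G$ form an orthogonal eigenbasis. A nontrivial character takes a value $\omega\ne1$ at some generator $j$, and $1-\operatorname{Re}\omega\ge8/N_j^2$. Expand the squared modulus of its eigenvalue as an average over two independent steps. The result is at most $1-p(1-\operatorname{Re}\omega)\le1-8p/N_j^2$. Taking the square root gives the claim. □

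## 3 Additive Statistics of the Stream

### 3.1 A Generating Function

Word probabilities mix contributions from different episodes. Commutators avoid this, because matrices on different tensor factors commute:

$$P_aP_b-P_bP_a=\sum_j\lambda_j^2\bigl(J_a^{(j)}J_b^{(j)}-J_b^{(j)}J_a^{(j)}\bigr). \tag{2}$$

This is the simplest case of the classical relation between Lie polynomials and shuffles [11]. We use it inside an eigenvalue.

Call an unordered pair of event types an *edge*. Introduce a variable $\sigma_a$ for each event type and a variable $z_e$ for each edge, and write $s_a=\exp(\sigma_a)$. Consider the following polynomial in noncommuting symbols $a\in\Sigma$:

$$\ell_{\sigma,z}=\sum_as_a\,a+\sum_{a<b}z_{\{a,b\}}\,s_as_b\,(ab-ba).$$

For any such polynomial $q$, let $q(P)$ be the matrix obtained by substituting $P_a$ for each $a$.

**Definition 2.** *Let $\Phi(\sigma,z)$ be the eigenvalue of $\ell_{\sigma,z}(P)$ that equals 1 at the origin. For multi-indices $m$ on event types and $d$ on edges, let $\kappa(m,d)$ be the coefficient of $z^d$ in $\partial_\sigma^m\Phi(0,z)$. Its **order** is $|m|+|d|$.*

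The eigenvalue 1 of $P$ is simple, so $\Phi$ is analytic near the origin. By (1) and (2), $\ell_{\sigma,z}(P)$ is a scalar plus a sum of matrices on separate tensor factors. Hence

$$\Phi(\sigma,z)=\sum_a\nu_as_a+\sum_j\varphi_j(\sigma,z), \tag{3}$$

where $\varphi_j$ is the eigenvalue of $\ell_{\sigma,z}(\lambda_jJ^{(j)})$ that equals $\lambda_j$ at the origin.

### 3.2 An Exact Formula

For an episode $\alpha$ with at least three nodes and an edge $e=\{a,b\}$ with $a<b$, define

$$\chi_e(\alpha)=\begin{cases}+1&\text{if } b=a^+ \text{ in }\alpha,\\-1&\text{if } a=b^+\text{ in }\alpha,\\0&\text{otherwise.}\end{cases}$$

Write $\chi(\alpha)^d=\prod_{e:\,d_e>0}\chi_e(\alpha)^{d_e}$, with the empty product equal to 1 for every episode.

A *linear forest* is a set of edges that forms vertex-disjoint paths. Suppose that the support of $d$ is a linear forest. Order the edges along each path and let $e^-$ be the edge before $e$, with $d_{e^-}=0$ if $e$ comes first. For $n=|d|+1$, put

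$$\gamma_d(L)=\frac1n\prod_{e:\,d_e>0}\binom{n/L-d_{e^-}}{d_e}. \tag{4}$$

**Theorem 1.** *Suppose either that $d=0$ and $m$ involves at least two event types, or that the support of $d$ is a linear forest and $m$ involves at least three event types. Then, with $n=|d|+1$,*

$$\kappa(m,d)=\sum_{j:\ \operatorname{supp}m\subseteq S_j}\lambda_j^{\,n}\Bigl(\frac n{N_j}\Bigr)^{|m|}\gamma_d(N_j)\,\chi(\alpha_j)^d. \tag{5}$$

**Proof.** The noise term in (3) has no mixed derivatives. Also, $\varphi_j$ does not depend on $\sigma_a$ for $a\notin S_j$. So only the episodes in the displayed sum contribute. Fix one of them, call it $\alpha$, and let it have share $\lambda$, event set $S$, and length $L$. Put

$$t=\lambda\exp\Bigl(\frac1L\sum_{a\in S}\sigma_a\Bigr).$$

At $z=0$, its matrix is a weighted cycle and $\varphi=t$. This proves the case $d=0$.

In the other case, $L\ge3$. Let $E=\operatorname{supp}d$, and set $z_e=0$ outside $E$. View the matrix as a weighted directed graph on $S$. There is an arc $a\to a^+$ of weight $\lambda s_a$. Whenever $e=\{a,a^+\}\in E$, there is also an arc $a\to a^{++}$ of weight $\lambda^2s_as_{a^+}\chi_e(\alpha)z_e$. There are no other arcs.

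Since $E$ is a forest, some pair $\{c,c^+\}$ is missing from $E$. No arc then skips $c^+$, so every directed cycle passes through $c^+$. A simple directed cycle therefore goes around the episode once. It is specified by a matching $F$ of edges that lie in both $E$ and $\alpha$. Its length is $L-|F|$ and its weight is $t^L\prod_{e\in F}\chi_ez_e$.

Let $\mathcal M_E(y)=\sum_F\prod_{e\in F}y_e$, summed over all matchings $F\subseteq E$. No two directed cycles are disjoint, so the characteristic polynomial is $x^L-t^L\mathcal M_E(x\chi z)$, where $\chi z$ is the coordinatewise product. Thus $\varphi$ solves

$$x=t\,\mathcal M_E(x\chi z)^{1/L}.$$

Lagrange inversion states that the solution of $x=t\psi(x)$ has $[t^n]x=\frac1n[x^{n-1}]\psi(x)^n$, where brackets denote coefficients. In our $\psi$, the degree in $x$ equals the degree in $z$. Hence

$$[z^d]\varphi=\frac{t^n}{n}\,\chi(\alpha)^d\,[y^d]\mathcal M_E(y)^{n/L}. \tag{6}$$

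If $e$ is the last edge of a path, then $\mathcal M_E(y)=(1+y_e)\mathcal M_{E\setminus e}(y')$. Here $y'$ is $y$ with $y_{e^-}$ replaced by $y_{e^-}/(1+y_e)$, if $e^-$ exists. Raising this to a power $\beta$ and removing the edges one at a time gives

$$[y^d]\mathcal M_E(y)^\beta=\prod_{e\in E}\binom{\beta-d_{e^-}}{d_e}.$$

(This identity is a special case of [12, Corollary 3.2].) So (6) equals $t^n\chi(\alpha)^d\gamma_d(L)$. Each derivative in $\sigma_a$, for $a\in S$, multiplies it by $n/L$. This proves (5). □

**Remark 1.** If $L\le M$ does not divide $n$, each of the $n-1$ linear factors in the numerators of (4) has modulus at least $1/L$. Hence

$$|\gamma_d(L)|\ge(nM)^{-n}. \tag{7}$$

This bound does not depend on the distances between the paths of $\operatorname{supp}d$ within the episode. For this reason, long episodes are not much harder than short ones.

### 3.3 Estimation from the Stream

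The matrix that defines $\Phi$ is unknown and exponentially large. We can nevertheless run the power method for it directly on the data.

**Theorem 2.** *Let $D\ge1$ and $T\ge\Gamma^4$. For every model in $\mathcal C(M,N,K,\varepsilon)$, each statistic of order at most $D$ has an estimate, computed from the stream and from $M,\varepsilon,D$, with*

$$\mathbb E\,|\widehat\kappa(m,d)-\kappa(m,d)|\le\frac{(D\,\Gamma\ln T)^{O(D)}}{\sqrt T}.$$

*The computation takes time polynomial in $T$ and $2^D$.*

**Proof.** Put

$$\theta=\frac{2\varepsilon}{M^2},\qquad W=\lceil\theta^{-1}\ln T\rceil,\qquad\rho=\frac1{16D(W+1)}.$$

The assumption on $T$ gives $T\ge4W+4$. Let $y$ list the at most $D$ variables that occur in $(m,d)$, and set all other variables to zero. We work on the polydisc $|y_i|\le\rho$. Let $q_y=(1+\ell_y)/2$. The absolute values of the coefficients of $q_y-q_0$ sum to at most $2D\rho=1/(8(W+1))$.

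*The estimate.* For a polynomial $q=\sum_uc_uu$, put

$$q[t]=\sum_uc_u\,\mathbb 1\{X_{t+1}\cdots X_{t+|u|}=u\}.$$

Then $\mathbb E\,q[t]=\pi q(P)\mathbf 1$. For $i\in\{W,W+1\}$, let $\widehat Z_i(y)$ be the average of $(q_y^i)[t]$ over $0\le t\le T-2W-2$. Its mean is $Z_i(y)=\pi q_y(P)^i\mathbf 1$. Define

$$\widehat\Phi(y)=2\,\widehat Z_{W+1}(y)/\widehat Z_W(y)-1,$$

and obtain $\widehat\kappa$ from $\widehat\Phi$ as in Definition 2.

Define operators on bounded sequences by $(U_ag)(t)=\mathbb 1\{X_{t+1}=a\}\,g(t+1)$. Then $q[t]=(q(U)\mathbf 1)(t)$. In the supremum norm, each $U_a$ and $q_0(U)$ have norm at most 1, and $q_0(U)\mathbf 1=\mathbf 1$. Therefore

$$\bigl|(q_y^i)[t]-1\bigr|\le(1+2D\rho)^{W+1}-1<1/4. \tag{8}$$

So $Z_i$ and $\widehat Z_i$ lie within $1/4$ of 1, and $\widehat\Phi$ is analytic on the polydisc. To compute $\widehat\kappa$, apply $q_y(U)$ repeatedly, using power series truncated at degree $D$. Such a series has at most $4^D$ coefficients.

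*Bias.* By Lemma 1, $q_0(P)$ is normal, with a simple eigenvalue 1 and all others of modulus at most $1-\theta$. Also, $\|q_y(P)-q_0(P)\|\le\theta/8$. On the circle $|w|=1-\theta/2$, the resolvent of $q_y(P)$ thus has norm at most $3/\theta$ throughout the polydisc. By continuity, exactly one eigenvalue lies outside this circle. It is $\xi=(1+\Phi(y))/2$, which is therefore analytic on the polydisc. Integrating over the circle,

$$|Z_{W+1}-\xi Z_W|=\left|\frac1{2\pi\mathrm i}\oint w^W(w-\xi)\,\bigl\langle\mathbf 1,(w-q_y(P))^{-1}\mathbf 1\bigr\rangle_\pi\,dw\right|\le\frac9{\theta\sqrt T}.$$

*Variance.* The variable $Y_t=(q_y^i)[t]$ depends on at most $H=2W+2$ consecutive events. For $h\ge H$, the covariance of $Y_0$ and $Y_h$ has the form $\langle f,P^{h-H}g\rangle_\pi$. Here $f$ and $g$ are the conditional means of $Y_0-\mathbb EY_0$ given the hidden states at times $H$ and 0. They have mean zero and, by (8), norm at most 1.

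On functions of mean zero, $\|(I-P)^{-1}\|\le1/(2\theta)$. So every partial sum $I+P+\cdots+P^h$ has norm at most $1/\theta$ on those functions. Summing the covariances gives

$$\operatorname{Var}\widehat Z_i=O\bigl((H+\theta^{-1})/T\bigr)=O(W/T).$$

Together with (8), these bounds give $\mathbb E|\widehat\Phi(y)-\Phi(y)|=O(W/\sqrt T)$ at each point of the polydisc. Cauchy's integral formula now bounds the expected error in $\widehat\kappa$ by $O(D!\,\rho^{-D}W/\sqrt T)$, as required. □

## 4 Recovering the Episodes

### 4.1 Sparse Functions on Sets

Let $\mathcal U$ be a set with $|\mathcal U|+1\le M^2$. It will consist of event types or of edges. For a real function $g$ on the subsets of $\mathcal U$, define its *marginals* by

$$g^\uparrow(I)=\sum_{S\supseteq I}g(S).$$

The next two lemmas adapt known ideas from population recovery. The logarithmic bound is essentially that of Wigderson and Yehudayoff [13], and the method of extending and pruning candidates goes back to [14]. We include proofs of the forms that we need.

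**Lemma 2.** *If $g$ is supported on at most $2K$ sets, each of size at most $N$, then*

$$\|g\|_\infty\le\Gamma^{2R}\max_{|I|\le R}|g^\uparrow(I)|.$$

**Proof.** If $R=N$, Möbius inversion writes $g(S)$ as a signed sum of at most $(|\mathcal U|+1)^N\le\Gamma^{2R}$ such marginals.

Otherwise, $2K<2^{R+1}$. Regard sets as points of a Boolean cube. We prove the following claim by induction on $r$. If the support of $g$ has size at most $2K$ and less than $2^{r+1}$, then the sum of $g$ over some subcube with at most $r$ fixed coordinates has modulus at least $(4K)^{-r}\|g\|_\infty$.

For $r=0$, take the whole cube. For $r\ge1$, scale $g$ so that an entry of largest modulus equals 1. Sum out the coordinates one at a time, which never enlarges the support. Just before it is summed out, a coordinate divides the current function into two halves. Call the half with the smaller support *light*, breaking ties arbitrarily.

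Suppose that some light half has an entry of modulus at least $1/(4K)$. Its support has size less than $2^r$. Applying the induction hypothesis to it, and fixing one more coordinate, proves the claim.

If no light half has such an entry, follow the entry that started at 1. While it exceeds $1/2$, it is not in a light half. It changes only by merging with a nonzero light entry, and then by less than $1/(4K)$. Each merger reduces the support, so there are fewer than $2K$ of them. The sum over the whole cube therefore exceeds $1/2$, and the claim follows.

A subcube sum with at most $R$ fixed coordinates is a signed sum of at most $2^R$ marginals with $|I|\le R$. Since $8K\le\Gamma^2$, the lemma follows. □

**Lemma 3.** *Suppose that $g$ is supported on sets of size at most $N$, and that its marginals with $|I|\le R$ are given to within $\tau$. In either of the following cases, $g$ can be computed to within $2\Gamma^{2R}\tau$, in time polynomial in $\Gamma^R$ and the size of the input.*

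1. *A family of at most $2K$ sets containing the support is known.*
2. *The function is nonnegative, has at most $K$ nonzero values, and each of these exceeds $4\Gamma^{2R}\tau$. In this case, the support is found exactly.*

**Proof.** In the first case, discard the sets of size greater than $N$. Use linear programming to find a function on the remaining family whose marginals are within $\tau$ of the data. Apply Lemma 2 to its difference from $g$.

In the second case, let $\mathcal U_i$ consist of the first $i$ elements of $\mathcal U$, and put

$$g_i(S)=\sum_{S':\,S'\cap\mathcal U_i=S}g(S').$$

Each $g_i$ satisfies the same hypotheses, and its marginals are marginals of $g$. The only candidate for the support of $g_0$ is the empty set. The support of $g_{i-1}$ gives at most $2K$ candidates for that of $g_i$. Apply the first case and keep the candidates whose estimates exceed $2\Gamma^{2R}\tau$. These form exactly the support of $g_i$. □

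### 4.2 The Algorithm

Formula (5) resembles a marginal, but the weight of an episode changes with $m$ and $d$. We remove this dependence in stages. Repeating a variable keeps $|m|$ and $|d|$ fixed as the tested sets vary. Isolating one event set then makes the factor $\gamma_d(N_j)$ a known number.

For an episode $\alpha$ with at least three nodes, let $H(\alpha)=\{e:\chi_e(\alpha)\ne0\}$. This is an undirected Hamiltonian cycle on its event set, and it determines $\alpha$ up to reversal.

**ALGORITHM I: RECOVERY OF INTERLEAVED EPISODES**

**Input:** The stream, the bounds $M,N,K,\varepsilon$, and a failure probability $\delta$

**Output:** The episodes, their shares, and the noise weights

1. Estimate all statistics of order at most $3R+6$.
2. Find the event sets $S_j$ and the total share of each.
3. For each event set with at least three elements, isolate its contribution to (5).
4. Using even powers of the $\chi_e$, find the undirected cycles on that set.
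5. Using one odd power, find the shares of the two orientations of each cycle.
6. Obtain the noise weights by subtraction.

The proof below specifies each step.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every model in $\mathcal C(M,N,K,\varepsilon)$, every $\delta\in(0,1)$, and every*

$$T\ge\delta^{-4}(M/\varepsilon)^{CR},$$

*ALGORITHM I runs in time polynomial in $T$. With probability at least $1-\delta$, it returns exactly the episodes of the model, up to rotation, and all shares and noise weights to within $(\Gamma\ln T)^{CR}/(\delta\sqrt T)$.*

**Proof.** *Step 1.* There are $\Gamma^{O(R)}$ statistics of order at most $3R+6$, and $R\le M$. By Theorem 2 and Markov's inequality, with probability at least $1-\delta$ all errors are at most a known quantity

$$\tau=\frac{(\Gamma\ln T)^{O(R)}}{\delta\sqrt T}.$$

Assume this from now on. Since $(\ln T)^p\le(4p)^pT^{1/4}$ for $p>0$, we have $\tau\le\Gamma^{O(R)}/(\delta T^{1/4})$. By increasing $C$, we can thus make $\tau$ smaller than any fixed power of $\Gamma^{-R}$. This ensures all the smallness conditions used below.

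*Step 2.* For each pair $I_0$ of event types, define

$$g(S)=\mathbb 1\{I_0\subseteq S\}\,|S|^{-R-2}\sum_{j:S_j=S}\lambda_j.$$

Given $I$ with $|I|\le R$, choose $m$ with support $I\cup I_0$ and $|m|=R+2$. Theorem 1 gives $g^\uparrow(I)=\kappa(m,0)$. The nonzero values of $g$ are at least $\varepsilon M^{-R-2}$, so the second case of Lemma 3 applies.

Running over all $I_0$, we find every event set, together with its total share to within $\Gamma^{O(R)}\tau$. A two-element set carries only one episode, so those episodes are now known.

*Step 3.* Fix an event set $S$ of size $L\ge3$, and a three-element subset $I_0\subseteq S$. For $d$ supported on a linear forest and $n=|d|+1$, define

$$F_d(S')=\sum_{j:S_j=S'}\lambda_j^n\,\chi(\alpha_j)^d\qquad(S'\supseteq I_0).$$

Let $g(S')=(n/|S'|)^{R+3}\gamma_d(|S'|)F_d(S')$ for $S'\supseteq I_0$, and let $g$ vanish on other sets. By Theorem 1, $g^\uparrow(I)=\kappa(m,d)$ for any $m$ with support $I\cup I_0$ and $|m|=R+3$.

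The support of $g$ lies among the known event sets, so the first case of Lemma 3 estimates $g(S)$. By (7), we obtain $F_d(S)$ to within $\Gamma^{O(R)}\tau$ whenever $n\le2R+4$ and $L\nmid n$.

Since $L\ge3$, it cannot divide two integers that differ by 2. We can therefore choose

$$n_1\in\{2R+1,2R+3\},\qquad n_2\in\{2R+2,2R+4\},$$

neither divisible by $L$.

*Step 4.* For Hamiltonian cycles $H$ on $S$, put

$$u(H)=\sum_{j:H(\alpha_j)=H}\lambda_j^{n_1},$$

and let $u$ vanish on all other sets of edges of $S$. Its marginal on a set $E$ of at most $R$ edges is obtained as follows.

- If $E$ is a nonempty linear forest, choose positive even $d_e$, $e\in E$, with sum $n_1-1$. Then $u^\uparrow(E)=F_d(S)$.
- If $E$ is a Hamiltonian cycle on $S$, delete one edge and use the previous case. This leaves the marginal unchanged, since a Hamiltonian path lies in only one Hamiltonian cycle.
- If $E$ is empty, use $u^\uparrow(\emptyset)=L^{-1}\sum_eu^\uparrow(\{e\})$.
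- In every other case, the marginal is zero.

The nonzero values of $u$ are at least $\varepsilon^{n_1}$. The second case of Lemma 3 thus finds the cycles exactly, and their values $u(H)$ to within $\Gamma^{O(R)}\tau$.

*Step 5.* Fix a recovered cycle $H$ and an edge $e_0\in H$. For Hamiltonian cycles $H'$ on $S$, put

$$v(H')=\sum_{j:H(\alpha_j)=H'}\lambda_j^{n_2}\chi_{e_0}(\alpha_j).$$

This vanishes unless $e_0\in H'$, so $v^\uparrow(E)=v^\uparrow(E\cup\{e_0\})$. If $E\cup\{e_0\}$ is a linear forest, choose $d$ with that support, with $d_{e_0}$ odd, all other entries even, and $|d|=n_2-1$. Then $v^\uparrow(E)=F_d(S)$. If $E\cup\{e_0\}$ is a Hamiltonian cycle on $S$, first delete an edge other than $e_0$. In all other cases, the marginal is zero. The first case of Lemma 3 now estimates $v(H)$.

Let $\lambda_+$ and $\lambda_-$ be the shares of the orientations of $H$ with $\chi_{e_0}=+1$ and $\chi_{e_0}=-1$, an absent episode having share zero. Since the episodes are distinct,

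$$u(H)=\lambda_+^{n_1}+\lambda_-^{n_1},\qquad v(H)=\lambda_+^{n_2}-\lambda_-^{n_2}. \tag{9}$$

We know both left sides to within some $\tau'=\Gamma^{O(R)}\tau$. A grid search finds $(\widehat\lambda_+,\widehat\lambda_-)\in(\{0\}\cup[\varepsilon,1])^2$ that fits both estimates to within $2\tau'$.

If the two errors $\widehat\lambda_\pm-\lambda_\pm$ have the same sign, they cannot cancel in the first equation of (9). Otherwise, they cannot cancel in the second. So, for one $n\in\{n_1,n_2\}$, both differences $|\widehat\lambda_\pm^n-\lambda_\pm^n|$ are at most $3\tau'$.

On $\{0\}\cup[\varepsilon,1]$, we have $|x^n-y^n|\ge\varepsilon^{n-1}|x-y|$. Both shares are therefore correct to within $3\tau'\varepsilon^{-2R-3}<\varepsilon$. In particular, the orientations that are present are identified exactly.

*Step 6.* By (3), $\partial_{\sigma_a}\Phi(0,0)=\nu_a+\sum_{j:a\in S_j}\lambda_j/N_j$. This gives $\nu_a$ to within $\Gamma^{O(R)}\tau$.

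All steps take time polynomial in $\Gamma^R$, $T$, and $1/\tau$, and hence polynomial in $T$. □

## 5 A Lower Bound on the Stream Length

We now show that every method needs an exponent of order $R$, regardless of its running time. We use the familiar parity construction, in which low-order marginals agree. Similar moment matching gives lower bounds for mixtures of subcubes [15] and for multireference alignment [16]. Those settings have independent samples. Here we must also exclude the possibility that dependence along one very long stream reveals the answer.

### 5.1 Two Models That Are Hard to Distinguish

For $r\ge2$, take the $2r$ event types $a_i^0,a_i^1$, $1\le i\le r$. For $y\in\{0,1\}^r$, let

$$\alpha_y=(a_1^{y_1}\to\cdots\to a_r^{y_r}).$$

The model $\Lambda_0$ contains the $K_0=2^{r-1}$ episodes whose $y$ has even parity, and $\Lambda_1$ contains those of odd parity. Every episode has share $\lambda$, and the remaining probability is uniform noise on the $2r$ event types. The two models have no episode in common.

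Let $\mu_0^T$ and $\mu_1^T$ be the laws of their first $T$ events, and let TV denote total variation distance.

**Lemma 4.** *There is an absolute constant $c_0\ge1$ such that, for all $r\ge2$, $0<\lambda\le2^{-c_0r}$, and $T\ge1$,*

$$\operatorname{TV}(\mu_0^T,\mu_1^T)\le6T\lambda^{r/4}.$$

**Proof.** In this proof, $M=2r$ and $|G|=r^{K_0}$. For either model, write $A_a=MP_a=P+V_a$. Then

$$V_a=\lambda\sum_j\Bigl(MJ_a^{(j)}-\sum_cJ_c^{(j)}\Bigr).$$

These matrices average to zero over $a$ and have norm at most $b=\lambda MK_0$. Put

$$\theta=\frac{4\lambda}{r^2},\qquad W=\Bigl\lceil\frac8\theta\ln\bigl(M|G|\lambda^{-r}\bigr)\Bigr\rceil.$$

We have $b^2/\theta=\lambda r^4K_0^2$ and $(W+1)b^2\le2^{O(r)}\lambda\ln(1/\lambda)$. So, for $c_0$ large enough,

$$K_0\lambda\le\tfrac12,\qquad22b^2\le\theta,\qquad(W+1)b^2\le\sqrt\lambda. \tag{10}$$

By Lemma 1, $P$ is normal, and all its eigenvalues other than the simple eigenvalue 1 have modulus at most $1-\theta$.

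*Windows of length $W+1$ have almost the same law.* Exchanging $a_i^0$ and $a_i^1$, for any one $i$, turns each model into the other. Prescribe the event types at fewer than $r$ positions. Some index $i$ occurs in none of them, and the exchange at $i$ leaves the prescription unchanged. Thus the two models have equal marginals on every set of fewer than $r$ positions.

Relative to the uniform distribution, a window $x$ has density

$$\pi A_{x_1}\cdots A_{x_{W+1}}\mathbf 1=\sum_{I\subseteq\{1,\dots,W+1\}}p_I(x),$$

where $p_I$ has the factor $V_{x_t}$ for $t\in I$ and the factor $P$ elsewhere. Terms with different $I$ are orthogonal under the uniform distribution, and $|p_I|\le b^{|I|}$.

The marginal density on a set $I$ is $\sum_{I'\subseteq I}p_{I'}$. By induction on $|I|$, the two models have the same $p_I$ whenever $|I|<r$. By (10), the squared $L^2$ distance between their densities is at most

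$$\sum_{i\ge r}\binom{W+1}{i}4b^{2i}\le4\lambda^{r/2}.$$

Consequently,

$$\operatorname{TV}(\mu_0^{W+1},\mu_1^{W+1})\le\lambda^{r/4}. \tag{11}$$

*Events more than $W$ steps old hardly matter.* Fix either model. Let $\xi$ be the expected TV distance between two predictions of $X_{W+1}$: one given $X_1,\dots,X_W$, and one given these events together with the initial hidden state. We claim that

$$\xi\le2\lambda^r. \tag{12}$$

We use antisymmetric tensors, as in the study of filter stability [17].

For $x\in\Sigma^W$, write $A_x=A_{x_1}\cdots A_{x_W}$. Let $\mathbf e_s$ be the unit row vector of state $s$, and put

$$p_s(x)=\mathbf e_sA_x\mathbf 1,\qquad p(x)=\pi A_x\mathbf 1,\qquad h_a=P_a\mathbf 1.$$

The two predicted probabilities of $a$ differ by $\Delta_{s,a}(x)/(p_s(x)p(x))$, where

$$\Delta_{s,a}(x)=(\mathbf e_s\otimes\pi-\pi\otimes\mathbf e_s)(A_x\otimes A_x)(h_a\otimes\mathbf 1).$$

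Each $A_a\otimes A_a$ preserves the space of antisymmetric tensors. On that space, $P\otimes P$ has norm at most $1-\theta$, since $P$ is normal and its eigenvalue 1 is simple. The difference $A_a\otimes A_a-P\otimes P$ has norm at most $3b$, and its average over $a$ has norm at most $b^2$. For an antisymmetric row vector $w$, it follows that

$$\frac1M\sum_a\|w(A_a\otimes A_a)\|^2\le\bigl((1-\theta)^2+11b^2\bigr)\|w\|^2\le(1-\theta/2)\|w\|^2.$$

The outer vectors in $\Delta_{s,a}$ have Euclidean norms at most 2 and $|G|$. Iterating the last inequality, we obtain, for uniformly distributed $x$,

$$\mathbb E_{\rm unif}|\Delta_{s,a}(x)|\le2|G|\exp(-\theta W/4).$$

Under the model, the words with $p(x)<\lambda^r$ have total probability at most $\lambda^r$. The pair $(s,x)$ has probability $\pi_sp_s(x)M^{-W}$, so the remaining words contribute at most

$$\frac1{2\lambda^r}\sum_{a,s}\pi_s\,\mathbb E_{\rm unif}|\Delta_{s,a}(x)|\le\lambda^{-r}M|G|\exp(-\theta W/4)\le\lambda^r$$

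to $\xi$. This proves (12).

*The whole stream.* For $T\le W$, use (11). Otherwise, let $\widetilde\mu_i$ be the stationary Markov process of order $W$ with the same law as $\mu_i$ on windows of length $W+1$.

By sequential coupling, the TV distance between two processes is at most the sum of the expected TV distances between their successive predictions, with expectations taken under the first process. Given the last $W$ events and the hidden state just before them, earlier events do not affect the next one. Convexity and (12) therefore give

$$\operatorname{TV}(\mu_i^T,\widetilde\mu_i^T)\le2T\lambda^r\qquad(i=0,1).$$

For the two Markov processes, the first $W$ events contribute at most $\lambda^{r/4}$. Each later prediction contributes at most

$$\operatorname{TV}(\mu_0^{W+1},\mu_1^{W+1})+\operatorname{TV}(\mu_0^W,\mu_1^W)\le2\lambda^{r/4}.$$

The triangle inequality now bounds $\operatorname{TV}(\mu_0^T,\mu_1^T)$ by $4T\lambda^r+2T\lambda^{r/4}$. □

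### 5.2 The Lower Bound

**Theorem 4.** *There is an absolute constant $c>0$ such that the following statements hold.*

1. *Let $M\ge3$. Suppose that a method outputs one episode, and that for every model in $\mathcal C(M,N,K,\varepsilon)$ this is an episode of the model with probability at least $2/3$. Then the method needs $T\ge c\,\varepsilon^{-cR}$.*
2. *Let $K$ be sufficiently large, and let $K^{-1/2}\le\eta<1$. There are two models with different sets of episodes that cannot be distinguished with success probability $2/3$ unless $T\ge K^{c\log K}$. Each has exactly $K$ episodes with equal shares, $O(\log K)$ event types, and uniform noise of total weight $\eta$.*

**Proof.** In both statements, success implies that the laws of the two models we exhibit are at TV distance at least $1/3$.

For the first statement, let $r=\lfloor R/(2c_0)\rfloor$, and suppose that $r\ge2$. Then $2r\le N\le M$ and $2^{r-1}\le K$. Also,

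$$\varepsilon\le1/K\le2^{1-R}\le2^{-c_0r}.$$

So $\Lambda_0$ and $\Lambda_1$, with $\lambda=\varepsilon$ and zero noise weight on unused event types, belong to the class. They share no episode. Lemma 4 gives $T\ge\varepsilon^{-r/4}/18$, and $r\ge R/(4c_0)$.

If $r<2$, then $R<4c_0$. Compare two models with the same noise and with the single episode $(a\to b)$ or $(a\to b')$, of share $\varepsilon$. Their streams can be coupled to agree until the episode is first selected. Hence $T\ge1/(3\varepsilon)$, which suffices for small $c$.

For the second statement, let $r=\lfloor(\log_2K)/(2c_0)\rfloor$. For large $K$, we have $(2r-1)!\ge K$. We can therefore add the same $K-K_0$ distinct episodes of length $2r$ to each parity family, without adding event types. Give every episode the share $\varepsilon=(1-\eta)/K$.

The events supplied by the parity episodes and the noise form a stream from $\Lambda_0$ or $\Lambda_1$, with

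$$\lambda=\frac{\varepsilon}{\eta+K_0\varepsilon}\le K^{-1/2}\le2^{-c_0r}.$$

From $T$ events of this substream, one can simulate $T$ events of the full stream by inserting independent output of the added episodes. The simulation is the same for both models, so it cannot increase TV distance. By Lemma 4, that distance is at most $6TK^{-r/8}$. Thus $T\ge K^{r/8}/18$. □

## 6 Consequences of the Bounds

### 6.1 The Cost of Discovering Interleaved Episodes

Let $T^*$ be the least stream length from which the episodes of every model in $\mathcal C(M,N,K,\varepsilon)$ can be recovered with probability $2/3$. For $M\ge3$, Theorems 3 and 4 give

$$c\,(1/\varepsilon)^{cR}\le T^*\le(M/\varepsilon)^{O(R)}.$$

Suppose that $M$ and $1/\varepsilon$ are bounded by a fixed power of $K$. Then, as $K\to\infty$,

$$T^*=K^{\Theta(\min\{N,\ \log K\})},$$

with constants that depend on that power. The running time obeys an upper bound of the same form. In this regime, a polynomial amount of data suffices in the worst case exactly when the episode length is bounded.

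The lower bound applies to any frequency measure, significance test, or compression score. By the second part of Theorem 4, a superpolynomial bound persists even when the fraction of noise events tends to zero.

### 6.2 Episodes with Limited Overlap

The hard instances use heavily overlapping episodes. When the overlap is small, statistics of constant order suffice, even for long episodes.

**Corollary 1.** *Let $h\ge3$ be known. Suppose that every episode of a model in $\mathcal C(M,N,K,\varepsilon)$ has at least $h$ nodes, and that no two episodes have $h$ event types in common. Then the episodes can be recovered, with probability at least $0.99$, using $(M/\varepsilon)^{O(h)}$ events and time.*

**Proof.** Let $m_I$ be the indicator of a set $I$ of size $h$ or $h+1$. At most one $S_j$ contains $I$. By Theorem 1, $\kappa(m_I,0)$ equals $\lambda_jN_j^{-|I|}$ if one does, and zero otherwise. We can thus find the $h$-sets that lie in an episode, and extend each to its event set by testing one further event type at a time.

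For an $h$-set $I\subseteq S_j$ and the indicator $d$ of a single edge $e$,

$$\kappa(m_I,d)=\lambda_j^2\,(2/N_j)^h\,\chi_e(\alpha_j)/N_j.$$

This reveals each edge and its direction. All these statistics have order at most $h+1$, and their nonzero values have modulus at least $\Gamma^{-O(h)}$. Theorem 2 and Markov's inequality complete the proof. □

For example, fix an integer $p\ge1$, and draw $K\le M^p$ episodes of length $N\le M^{1/3}$ independently and uniformly. With $h=6p+3$, the probability that some two share $h$ event types is at most $K^2(N^2/M)^h\le1/M$. If $N\ge h$, Corollary 1 then gives polynomial recovery. If $N<h$, Theorem 3 already does so for distinct episodes.

### 6.3 Choice of Parameters

One may always take $N=M$ and $K=\lfloor1/\varepsilon\rfloor$ in ALGORITHM I. Apart from the confidence level, the user then supplies only a lower bound $\varepsilon$ on the shares. At constant confidence, the cost is $(M/\varepsilon)^{O(\log(1/\varepsilon))}$. The number of episodes, their lengths, and the noise distribution are all obtained from the stream.

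## 7 Conclusions

We have determined the data needed to recover distinct injective episodes from a memoryless interleaving with iid noise. The answer is exact up to a constant in the exponent when the alphabet is polynomial in $1/\varepsilon$, and an algorithm attains it without any condition on overlap. The main tool is formula (5), which turns the leading eigenvalue of an exponentially large HMM into marginals of a sparse family of cycles.

We have not optimized the constant in the exponent, and we make no claim about the practical speed of the algorithm. The upper bound also leaves open episodes that repeat an event type and switches with memory. With repeated event types, adjacent pairs no longer determine an episode, and even the case of one long episode resembles trace reconstruction [18]. A switch with memory destroys the decomposition (3), so other additive statistics would be needed.
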